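# Measuring Concept Shift in Clustered Federated Learning: Nearly Tight Bounds on Client Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (FL) splits clusters according to distances between clients, which the server computes from short summaries. HCFL⁺ (Guo, Tang and Lin, 2025) uses one prototype per class, and seeks a distance that detects concept shift while ignoring feature and label shift. We ask how small such summaries can be. We formalize the target as the ℓ₁ distance $\Delta_B$ that remains between two clients after reweighting features freely and classes by a factor of at most $B$. With $C$ classes, any fixed $B>1$, and sufficiently small $\varepsilon\ge C^{-1/5}$, estimating $\Delta_B$ within $\varepsilon$ in one round requires $\Omega(C\log C/\varepsilon^2)$ bits in the worst case. We give a summary that matches this up to powers of $\log(1/\varepsilon)$. If only one of the two shifts is ignored, the cost does not depend on $C$. At a small constant accuracy, unlimited interaction saves at most powers of $\log C$. The dependence on $C$ does disappear for a coarse one-way test whose tolerance is polynomially small in $B$.

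## 1 Introduction

Clients in FL rarely share one data distribution, so clustered FL trains a separate model for each group of similar clients. The HCFL framework of Guo et al. (2025) divides such methods into four tiers. The fourth is the client distance that triggers a split. They observe that this distance should reflect the clustering principle. The *Any Shift Type* principle (ASCP) separates clients whose distributions differ at all. The *Concept Shift Only* principle (CSCP) keeps together clients that differ only by feature and label shift.

**The size of the summary is an open design question.** Under both principles, HCFL⁺ uploads a feature prototype for every class, so its summary grows linearly with the number of classes $C$. The design is supported by experiments. It leaves open whether a better summary could avoid this growth, and whether the two principles cost the same.

**The cost comes from ignoring both shifts at once.** We show that ASCP needs no dependence on $C$. Neither does ignoring feature shift alone, or label shift alone. Ignoring both, as CSCP asks, costs about $\varepsilon^{-2}\log C$ bits *per class*, even if class weights may differ by only one percent. Our contributions are as follows.

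- We determine the one-round cost of the CSCP distance up to powers of $\log(1/\varepsilon)$, for fixed $B>1$ and small $\varepsilon\ge C^{-1/5}$ (Theorems 4.1 and 4.2).
- With a large constant $B$, we construct clients for which even a very rough one-way estimate costs a constant fraction of uploading every label. A test with much smaller tolerance has a cost independent of $C$ (Theorems 4.3 and 4.4).
- For fixed $B>1$ and a small constant error, we prove a lower bound of $C/\mathrm{polylog}\,C$ bits for any number of rounds (Theorem 4.5).

## 2 Related Works

The aim of separating only concept shifts comes from FedRC (Guo et al., 2024). HCFL⁺ pursues it with class prototypes, and FLUX (Fenoglio et al., 2025) detects concept shifts with class-conditional moments. Our model of combined feature and label shift is the factorizable joint shift of He et al. (2021) and Tasche (2022). Andoni et al. (2019) study two-party closeness and independence testing. We know of no earlier communication lower bound for the distance to a factorizable shift.

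The closest lower bounds concern cuts in graphs on $n$ vertices. Two-party hidden hypermatching (Verbin and Yu, 2011) gives $n^{1-O(\varepsilon)}$ for estimating the maximum cut (Kogan and Krauthgamer, 2015). The $\Omega(n)$ bounds of Kapralov and Krachun (2019) and Singer et al. (2021) use many players, so they do not apply to two clients. The $\Omega(n\log n/\varepsilon^2)$ bound of Carlson et al. (2019) requires the summary to preserve all cuts. Our problem has two players and asks for one number, so we prove the required bound directly.

Several ingredients are borrowed. Truncated second moments are standard for planted models (see Banks et al., 2016), and Lemma A.1 is an entropy form of leftover hashing. The levels and blocks in Theorem 4.3 follow Singer et al. (2021). The upper bounds use shared Poisson sampling (Li and El Gamal, 2018), multilevel Monte Carlo (Giles, 2008), and the classical estimation of matrix powers by random walks. Combining PCPs with set disjointness is in the spirit of Abboud et al. (2017).

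## 3 Revisiting Client Distance Metrics

### 3.1 Clustering Principles as Distances

Two clients, Alice and Bob, hold distributions $P$ and $Q$ on $\mathcal X\times[C]$, where $\mathcal X$ is any finite set and $C\ge2$. Each knows its own distribution exactly. We call $(x,y)$ a *cell* and $x$ a *row*, and write $P(x)$ for the marginal.

Feature shift makes $P/Q$ a function $a(x)$, label shift makes it a function $b_y$, and together they make it a product $a(x)b_y$. The ℓ₁ distance from a pair $(p,q)$ to the ray $\{p'=rq'\}$ is

$$c(p,q;r)=\big|\min(1,1/r)\,p-\min(1,r)\,q\big| .$$

**Definition 3.1 (Concept distance).** For $B\ge1$, let

$$\mathrm{cost}_x(b)=\inf_{a>0}\sum_y c\big(P(x,y),Q(x,y);ab_y\big),\qquad \Delta_B(P,Q)=\min_{b\in[1,B]^C}\sum_x \mathrm{cost}_x(b),$$

and let $\Delta_\infty=\inf_B\Delta_B$.

Thus $\Delta_B$ is the mass that must be added or removed before the clients differ only by a feature shift and a label shift of size at most $B$. This is our formalization of CSCP, which Guo et al. (2025) state in words. The distance $\Delta_1$ ignores feature shift alone. Exchanging the roles of $x$ and $y$ in $\Delta_1$ gives $\Delta^{\rm lab}$, which ignores label shift alone. ASCP corresponds to $\|P-Q\|_1$.

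Two facts are used throughout.

- **(F1)** $\mathrm{cost}_x(b)\le\min(P(x),Q(x))$, by letting $a$ tend to $0$ or $\infty$.
- **(F2)** The map $t\mapsto c(p,q;e^t)$ is $\max(p,q)$-Lipschitz.

### 3.2 Communication Models

In a *one-shot* protocol, each client sends one summary to the server. In a *one-way* protocol, Alice sends one message and Bob answers. In an *interactive* protocol, all messages are public and we count their total length. Each model can simulate the preceding one. Protocols have public randomness and unlimited computation, and must succeed with probability $2/3$ on every input.

## 4 The Cost of Concept-Shift-Only Distances

### 4.1 Nearly Tight Bounds in One Round

**Theorem 4.1 (Upper bounds).** Let $0<\varepsilon\le1/4$ and $1\le B<\infty$. One-shot summaries of

$$O_B\big(C\log C\cdot\varepsilon^{-2}\log^6(1/\varepsilon)\big)$$

bits suffice to estimate $\Delta_B$ within $\varepsilon$. For each of $\|P-Q\|_1$, $\Delta_1$ and $\Delta^{\rm lab}$, $O(\varepsilon^{-2}\log^6(1/\varepsilon))$ bits suffice. None of these bounds depends on $|\mathcal X|$.

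**Theorem 4.2 (Lower bound).** There are absolute constants $c_0,C_0>0$ with the following property. If $B>1$, $C\ge C_0$ and $C^{-1/5}\le\varepsilon\le (B-1)^2/(1200B^3)$, then every one-way protocol that estimates $\Delta_B$ within $\varepsilon$ sends at least

$$c_0\,\frac{(B-1)^2}{B^4}\cdot\frac{C\log C}{\varepsilon^2}$$

bits. This holds even if each client gives each feature at most three labels.

**Remark.** Suppose the feature extractor is fixed in advance. Class prototypes that estimate $\Delta_B$ in this range must then carry $\Omega_B(\varepsilon^{-2}\log C)$ bits each, however the server compares them. Prototypes of fixed dimension and precision therefore fail once $C$ is large. Under ASCP, by contrast, nothing needs to be sent per class.

### 4.2 When a Coarse Test Is Cheaper

The next example also has a meaning that does not depend on Definition 3.1. Suppose the clients share a score function $f(x,y)$, and each corrects for label shift by adding its own bias vector. A prediction is correct if the true label is the unique maximizer. Let $\mathrm{Acc}(P,Q)$ be the best achievable average accuracy of the two clients.

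**Theorem 4.3 (Large gap).** Fix an integer $L\ge16$ and let $B=L^{2L}$. Suppose both clients hold the uniform distribution on the same $O_L(C)$ features, and each gives every feature one label. A one-way protocol needs $\Omega_L(C\log C)$ bits to distinguish between

1. $\Delta_B\le 3/L$ and $\mathrm{Acc}\ge1-1/L$;
2. $\Delta_\infty\ge 1/2-1/L$ and $\mathrm{Acc}\le 3/4+1/(2L)$.

Uploading all of Alice's labels costs $O_L(C\log C)$ bits. On these clients, no summary improves on that by more than a constant factor.

**Theorem 4.4 (Small tolerance).** Let $B\ge1$, $0<\varepsilon<1$ and $\delta=10^{-4}\varepsilon^4B^{-5}$. A one-way protocol whose length depends only on $B$ and $\varepsilon$ distinguishes $\Delta_B\le\delta$ from $\Delta_\infty\ge\varepsilon$.

**Remark.** For $B=L^{2L}$ as above, consider testing $\Delta_B\le\delta$ against $\Delta_\infty\ge1/4$. The one-way cost is independent of $C$ when $\delta$ is a small multiple of $B^{-5}$. It is $\Theta_B(C\log C)$ at $\delta=3/L$, which has order $\log\log B/\log B$.

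### 4.3 Many Rounds

HCFL⁺ learns its feature extractor over many rounds. The last result covers such adaptivity.

**Theorem 4.5.** For every finite $B>1$ there is $\varepsilon_B>0$ such that any interactive protocol estimating $\Delta_B$ within $\varepsilon_B$ uses $\Omega(C/\mathrm{polylog}\,C)$ bits.

## 5 Conclusion and Limitations

The two clustering principles of HCFL⁺ have very different costs. The linear growth of its summaries in $C$ can be removed for ASCP. For accurate CSCP distances it cannot be removed, and in one round it is short by a factor of $\log C$.

These are worst-case statements about Definition 3.1, which uses no geometry on the features. Structured data may allow smaller summaries. For $B>1$, the server in Theorem 4.1 searches exponentially many class weights. We have not optimized the constants or the dependence on $B$. The tolerances between those of Theorems 4.3 and 4.4 remain open.

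## Contents of Appendix

- **Appendix A** proves a one-way lower bound for detecting hidden levels among the classes.
- **Appendix B** builds the hard clients and proves Theorems 4.2, 4.3 and 4.5.
- **Appendix C** proves Theorem 4.1.
- **Appendix D** proves Theorem 4.4.

## A The Hidden Level Problem

### A.1 Definitions and Assumptions

Fix an integer $L\ge2$ and a real $K\ge1$. For positive integers $n,D$, let $\Sigma=[n]\times\mathbb Z_L$ and $N=DLn$. The label $(i,u)\in\Sigma$ belongs to *group* $i$. A vector $s\in\mathbb Z_L^n$ gives it the *level* $h_s(i,u)=u+s_i$.

Let $\mathcal F\subset\Sigma^N$ be the set of sequences containing each label exactly $D$ times. Alice receives a uniform $F\in\mathcal F$. Bob receives $G\in\Sigma^N$, drawn in one of two ways.

- **Null.** $G$ is uniform and independent of $F$.
- **Planted.** Draw a uniform $s$, independent of $F$. Independently for each $x\in[N]$, with probability $\rho$ let $G_x$ be uniform among the $n$ labels of level $h_s(F_x)$. Otherwise let it be uniform on $\Sigma$.

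**Assumption 1.** $0<\rho\le1$, $\rho^2D\le K$, $D\le\sqrt n$, and $n$ is sufficiently large in terms of $L$ and $K$.

Set

$$d=1+KL,\quad \tau=\frac1{2048\,d^3L^2},\quad \kappa=\frac{\tau^2}{L^2},\quad \gamma=\frac1{4d^2L^2},\quad \alpha=\min\Big\{\frac\gamma4,\frac{\kappa}{16dL}\Big\}.$$

Note that $\rho^2N\le dn$. Call $A\subseteq\mathcal F$ *large* if $|A|\ge n^{-\alpha N}|\Sigma|^N$. For a fixed large $A$, let $p_s$ be the density of the planted $G$, given $s$ and $F\in A$, relative to the uniform law $U$:

$$p_s(G)=\mathbb E_{F\in A}\prod_x\Big(1+\rho\big(L\,\mathbf 1[h_s(G_x)=h_s(F_x)]-1\big)\Big).$$

### A.2 Preliminaries and Lemmas

Alice does not know $s$. The first lemma uses this to show that her message says little about the levels.

**Lemma A.1.** In the planted case conditioned on $F\in A$, we have $\Pr[p_s(G)>e^{\kappa n}]\le1/4$.

*Proof.* Let $\mu_x$ be the law of $F_x$ given $F_{<x}$, and let $m_x$ be the largest mass it gives to a group. Data processing gives $\mathrm{KL}(\mu_x\|U)\ge m_x\ln n-\ln2$. The chain rule gives $\sum_x\mathbb E\,\mathrm{KL}(\mu_x\|U)\le\alpha N\ln n$. Hence $\sum_x\mathbb E\,m_x\le2\alpha N$ for large $n$.

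Given $(s,F_{<x})$, the χ² divergence of $G_x$ from uniform is

$$\rho^2\Big(L\sum_j\mu_x(h_s=j)^2-1\Big).$$

The vector $s$ is independent of $F$, and two labels in different groups have the same level with probability $1/L$. So the average of this divergence over $s$ is at most $\rho^2Lm_x$.

Given $(s,F_{<x})$, the variable $G_x$ is independent of $G_{<x}$. Therefore $H(G\mid s)\ge\sum_xH(G_x\mid s,F_{<x})$. Since $\mathrm{KL}\le\chi^2$,

$$\mathbb E\ln p_s(G)\le 2\alpha\rho^2LN\le\kappa n/8 .$$

The negative part of $\ln p_s(G)$ has mean at most $1$. Markov's inequality finishes the proof. ∎

For two vectors $s,s'$, let $\hat\nu$ be the empirical law of $(s_i-s_i')_{i\le n}$, and let $\hat\psi=L\hat\nu-1$. This function lies in $\mathcal V=\{\psi\in\mathbb R^{\mathbb Z_L}:\sum_j\psi(j)=0\}$, which we equip with the maximum norm. A uniform label has levels $(j,j')$ under $(h_s,h_{s'})$ with probability $\hat\nu(j-j')/L$. Consequently

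$$\mathbb E_U[p_sp_{s'}]=\mathbb E_{F,F'\in A}\,\Pi,\qquad \Pi=\prod_x\Big(1+\rho^2\hat\psi\big(h_s(F_x)-h_{s'}(F'_x)\big)\Big),\tag{1}$$

where $F$ and $F'$ are independent.

To each pair $(F,F')$ we attach a bipartite multigraph on two copies of $[n]$. It has two kinds of edges.

- For each $i$, a *matching edge* joins $i$ to $i$. It has weight $w_e=1$ and variable $W_e=s_i-s_i'$.
- For each position $x$, an edge joins the group of $F_x$ to the group of $F'_x$. It has weight $w_e=\rho^2$ and variable $W_e=h_s(F_x)-h_{s'}(F'_x)$.

Every weighted degree is at most $d$. Call $x$ *repeated* if its edge is parallel to a matching edge or to the edge of an earlier position. Call $(F,F')$ *good* if at most $\gamma N$ positions are repeated.

**Lemma A.2.** Independent uniform $F,F'\in A$ fail to be good with probability at most $2^{-N}$.

*Proof.* Fix $F$, and first draw $F'$ uniformly from $\Sigma^N$. Given the earlier positions, $x$ is repeated with probability at most $DL/n\le L/\sqrt n$. The failure probability is thus at most $2^N(L/\sqrt n)^{\gamma N}$. Conditioning on $F'\in A$ multiplies it by at most $n^{\alpha N}$. Since $\alpha\le\gamma/4$, the result is at most $2^{-N}$ for large $n$. ∎

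**Lemma A.3.** There is $K_1=K_1(L,K)$ such that every good pair satisfies

$$\mathbb E_{s,s'}\big[\Pi\,\mathbf 1[\|\hat\psi\|\le\tau]\big]\le K_1,$$

where $s,s'$ are independent and uniform.

*Proof.* For $\psi\in\mathcal V$, define $\Phi(\psi)=\prod_e(1+w_e\psi(W_e))$, with the product over both kinds of edges.

*Step 1: a fixed $\psi$.* Let $t=\|\psi\|\le2\tau$, and expand $\Phi(\psi)$ as a sum over edge sets. A set with a vertex of degree one has zero expectation, because $\psi$ has mean zero. Splitting the other sets into components gives

$$\mathbb E\,\Phi(\psi)\le\exp\Big(\sum_T\prod_{e\in T}tw_e\Big),$$

where $T$ ranges over nonempty connected edge sets with no vertex of degree one.

Such a set with at most two edges is a parallel pair, and so contains the edge of a repeated position. These sets contribute at most $\gamma N\rho^2d\,t^2\le nt^2/(4L^2)$.

A connected set of $k$ edges is the image of a rooted plane tree with $k$ edges, under a map that is bijective on edges. To see this, take a spanning tree and attach the remaining edges as leaves. There are at most $4^k$ plane trees, and the maps from any one of them have total weight at most $2nd^k$. The sets with $k\ge3$ therefore contribute at most

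$$\sum_{k\ge3}2n(4dt)^k\le256\,d^3t^3n\le \frac{nt^2}{4L^2}.$$

We conclude that

$$\mathbb E\,\Phi(\psi)\le e^{n\|\psi\|^2/(2L^2)}\qquad\text{whenever }\|\psi\|\le2\tau.\tag{2}$$

*Step 2: the random $\hat\psi$.* Summing (2) over the possible values of $\hat\psi$ would lose a power of $n$, so we average over a small ball instead. Let $r=1/(4\sqrt{dn})\le\tau$, and suppose $\|\hat\psi\|\le\tau$. For $\xi\in\mathcal V$ with $\|\xi\|\le r$,

$$\Phi(\hat\psi+\xi)\,\Phi(\hat\psi-\xi)\ge\Phi(\hat\psi)^2\prod_e(1-4w_e^2r^2)\ge\tfrac34\,\Phi(\hat\psi)^2,$$

because $\sum_ew_e^2\le dn$. By the AM–GM inequality, the average of $\Phi$ over the ball of radius $r$ around $\hat\psi$ is at least $\Phi(\hat\psi)/2$.

The matching edges give $\Phi(\hat\psi)=e^{n\mathrm{KL}(\hat\nu\|U)}\,\Pi$. For every $\psi$ in the ball, Pinsker's inequality gives

$$n\,\mathrm{KL}(\hat\nu\|U)\ge 2n\|\hat\psi\|^2/L^2\ge n\|\psi\|^2/L^2-1 .$$

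Writing $v_r$ for the volume of the ball, we obtain

$$\Pi\,\mathbf 1[\|\hat\psi\|\le\tau]\le\frac{2e}{v_r}\int_{\|\psi\|\le2\tau}\Phi(\psi)\,e^{-n\|\psi\|^2/L^2}\,d\psi .$$

By (2), the expectation is at most $(2e/v_r)\int_{\mathcal V}e^{-n\|\psi\|^2/(2L^2)}d\psi$. Both this integral and $v_r$ are constant multiples of $n^{-(L-1)/2}$. ∎

### A.3 Main Result

**Theorem A.4.** Under Assumption 1, there is $\eta_0=\eta_0(L,K)>0$ such that every one-way protocol with $\frac\alpha2N\log_2n$ bits errs with probability more than $\eta_0$ in the null case or in the planted case.

*Proof.* Fix a large $A$ and let $\bar p=\mathbb E_s\big[p_s\mathbf 1[p_s\le e^{\kappa n}]\big]$. We split $\mathbb E_U\bar p^{\,2}$ into three parts.

- Pairs $(s,s')$ with $\|\hat\psi\|>\tau$ have probability at most $2Le^{-2\kappa n}$, by Hoeffding's inequality. The two truncated densities have inner product at most $e^{\kappa n}$, so this part is at most $1$.
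- For the other pairs $(s,s')$, drop the truncation and apply (1). Since $\Pi\le2^N$ there, the pairs $(F,F')$ that are not good contribute at most $1$, by Lemma A.2.
- The good pairs contribute at most $K_1$, by Lemma A.3.

So $\mathbb E_U\bar p^{\,2}\le K_2:=K_1+2$. By Lemma A.1 and Cauchy–Schwarz, every $\mathcal E\subseteq\Sigma^N$ satisfies

$$\Pr{}_{\rm planted}[G\in\mathcal E\mid F\in A]\le\tfrac14+\sqrt{K_2\,U(\mathcal E)} .$$

For fixed public randomness, Alice's message divides $\mathcal F$ into at most $n^{\alpha N/2}$ classes. We have $|\mathcal F|\ge(|\Sigma|!)^D\ge e^{-N}|\Sigma|^N$, so the classes that are not large have total probability at most $(en^{-\alpha/2})^N=o(1)$. Averaging over classes and randomness with Jensen's inequality gives

$$\Pr{}_{\rm planted}[\text{output planted}]\le\tfrac14+o(1)+\sqrt{K_2\Pr{}_{\rm null}[\text{output planted}]} .$$

Take $\eta_0=1/(16K_2)$. ∎

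A protocol with worst-case error $1/3$ reaches error $\eta_0/2$ after a constant number of repetitions. Hence any promise problem whose two cases hold with probability $1-o(1)$ under the planted and null laws has one-way cost $\Omega_{L,K}(N\log n)$.

## B Proofs of the Lower Bounds

### B.1 Encoding Hidden Levels as a Label Shift

Take $L=2$, and write $\bar y$ for the other label in the group of $y$. For any length $N$ and any $F,G\in\Sigma^N$, let

$$\mathrm{val}(F,G)=\min_s\#\{x:h_s(F_x)\ne h_s(G_x)\}.$$

Add a group $0$ with labels $o,\bar o$. Given public numbers $\ell_1,\dots,\ell_n$ and $\ell_0=2N$, create the following rows.

| Row | Alice's labels | Bob's labels | Mass per label |
|---|---|---|---|
| first test row of $x\in[N]$ | $F_x,o,\bar o$ | $G_x,o,\bar o$ | $1$ |
| second test row of $x$ | $\bar F_x,o,\bar o$ | $\bar G_x,o,\bar o$ | $1$ |
| first forcing row of group $i=\{y,\bar y\}$, $i\ge0$ | $y,\bar y$ | $y$ | $B\ell_i$ |
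| second forcing row of group $i$ | $y$ | $y,\bar y$ | $B\ell_i$ |

Both clients have total mass $Z=6N+3B\sum_{i\ge0}\ell_i$. Dividing by $Z$ gives $P$ and $Q$, each of which its owner can construct alone.

**Lemma B.1.** Let $E\subseteq[N]$ contain every $x$ with $F_x=G_x$. Suppose that each group $i\ge1$ occurs at most $\ell_i$ times among the entries $F_x,G_x$ with $x\notin E$. Then

$$\Big|Z\Delta_B-4N-(B+1)\sum_{i\ge0}\ell_i-(1-1/B)\,\mathrm{val}(F,G)\Big|\le5|E| .$$

*Proof.* Use unnormalized masses, and first omit the test rows of $E$.

*Forcing rows.* Put $\theta=b_y/b_{\bar y}$, $r=ab_y$ and $m=\min(r,1/r)$. Per unit mass, the first row costs

$$1-m+\min(1,\theta/r)\ \ge\ 1-m+m\min(1,\theta)\ \ge\ \min(1,\theta),$$

with equality at $r=1$. Likewise the second row costs $\min(1,1/\theta)$. Together they cost $B\ell_i(1+e^{-|\ln\theta|})$.

Move the larger weight of group $i$ to $B$ and the smaller to $1$. Let $t$ be the total change in their logarithms. The forcing cost falls by $\ell_i(e^t-1)\ge\ell_it$. By (F2), the test cost rises by at most $\ell_it$. So we may assume that every group has the weights $\{1,B\}$. On $\Sigma$, this means $b=B^{h_s}$ for some $s$.

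*Test rows.* For such $b$, the first test row of $x$ has a cost that decreases in $a$ on $(0,1/B]$ and increases on $[1,\infty)$. On $[1/B,1]$, the labels $o,\bar o$ cost $(1-a)+(1-1/(aB))$, and the whole row costs

$$2+\mathbf 1[b_{F_x}=1]\Big(1-\frac1{aB}\Big)+\mathbf 1[b_{G_x}=B]\,(1-a).$$

This is concave in $a$, so its minimum is at an endpoint. The minimum equals $2+(1-1/B)\mathbf 1[b_{F_x}=1,\,b_{G_x}=B]$. The two test rows of $x$ therefore cost $4+(1-1/B)\mathbf 1[h_s(F_x)\ne h_s(G_x)]$.

Omitting $E$ lowers the term $4N$ by $4|E|$ and lowers $\mathrm{val}$ by at most $|E|$. By (F1), restoring its rows adds between $0$ and $6|E|$. The total error lies in $[-5|E|,2|E|]$. ∎

### B.2 Proof of Theorem 4.2

Take $n=\lfloor C/2\rfloor-1$, $\rho=400B^2\varepsilon/(B-1)$ and $D=\lceil32/\rho^2\rceil$, so that $N=2Dn$. The range of $\varepsilon$ gives $\rho\le(1-1/B)/3$ and $D\le\varepsilon^{-2}\le\sqrt n$. Thus Assumption 1 holds with $L=2$ and $K=33$.

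By Hoeffding's inequality, a one-sided deviation of $\rho N/8$ has probability at most $e^{-\rho^2N/32}\le e^{-2n}$. Apply this to the planted $s$ in the planted case, and to all $2^n$ vectors $s$ in the null case. With probability $1-o(1)$,

$$\mathrm{val}\le\Big(\frac12-\frac{3\rho}8\Big)N\ \text{ (planted)},\qquad \mathrm{val}\ge\Big(\frac12-\frac\rho8\Big)N\ \text{ (null)}.$$

Set $\ell_i=6D$ for $i\ge1$, so that $Z\le21BN$. Let $E$ contain the positions with $F_x=G_x$, and those at which the group of $G_x$ has already appeared $4D$ times in $G$. Each group appears $2D$ times in $F$, so Lemma B.1 applies.

The expected number of positions of the first kind is at most $N/n=o(n)$. In both cases the groups of the $G_x$ are independent and uniform. Since $(t-2D)_+\le t^2/(8D)$, the expected number of the second kind is at most $n/4$. Markov's inequality and the bounded differences inequality give $|E|\le2n$ with probability $1-o(1)$.

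The values of $Z\Delta_B$ in the two cases are then separated by a fixed interval of length

$$(1-1/B)\rho N/4-20n\ \ge\ (1-1/B)\rho N/8,$$

where we used $\rho N\ge64n/\rho\ge192n/(1-1/B)$. After division by $Z$, the gap is at least $400\varepsilon/168>2\varepsilon$. Theorem A.4 gives the lower bound $\Omega(N\log n)$, and $N\ge64n/\rho^2$. ∎

### B.3 Proof of Theorem 4.3

Take $n=\lfloor C/L\rfloor$, $\rho=1$ and $K=D=2L^3$. The features are uniform on $[N]$. Alice labels $x$ by $F_x$. Bob labels it by $G_x^-$, where $(i,u)^-=(i,u-1)$.

*Planted case.* Regard $h=h_s$ as taking values in $\{0,\dots,L-1\}$. Then $h(G_x^-)=h(F_x)-1$, except on the fraction $1/L$ of rows where $h(F_x)=0$. Choose $b=L^{2h}$ and $a=L^{1-2h(F_x)}$. Each ordinary row costs $2/(LN)$, so (F1) gives $\Delta_B\le3/L$.

Next let $f(x,\cdot)$ be $0$ on the two labels of $x$ and $-2L$ elsewhere. Give Alice the bias $h$ and Bob the bias $-h$. Both are correct on every ordinary row, so $\mathrm{Acc}\ge1-1/L$.

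*Null case.* Fix an ordered partition of $\Sigma$ into $L$ blocks of size $n$. Count the positions at which $G_x^-$ lies in a strictly later block than $F_x$. This is a sum of independent indicators with mean $N(L-1)/(2L)$. It is below $(1/2-1/L)N$ with probability at most $e^{-N/(2L^2)}=e^{-L^2n}$. There are at most $L^{Ln}$ partitions, so with probability $1-o(1)$ this happens for none of them.

Now sort the labels by any real function $\beta$. It follows that at least $(1/2-1/L)N$ rows have $F_x\ne G_x^-$ and $\beta(F_x)\le\beta(G_x^-)$.

With $\beta=b$, each such row costs at least $1/N$, since either $ab_{F_x}\le1$ or $ab_{G_x^-}\ge1$. This bounds $\Delta_\infty$. With $\beta$ equal to Alice's bias minus Bob's, the clients cannot both be correct on such a row. This bounds $\mathrm{Acc}$. Theorem A.4 completes the proof. ∎

### B.4 Proof of Theorem 4.5

We use two published results.

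- Deciding whether $S,T\subseteq[m]$ intersect takes $\Omega(m)$ bits of randomized interactive communication (Kalyanasundaram and Schnitger, 1992).
- PCPs of proximity of quasilinear length exist (Ben-Sasson and Sudan, 2008; Dinur, 2007). In 3-CNF form, there is a constant $\eta>0$ such that every circuit of size $s$ with input $v$ has a formula, in $v$ and auxiliary variables, with $s\,\mathrm{polylog}\,s$ clauses and the following properties. Every accepted $v$ extends to a satisfying assignment. If $v$ has relative distance at least $1/8$ from all accepted inputs, every extension violates at least an $\eta$ fraction of the clauses.

Fix a binary code for $[m]$ with length $O(\log m)$ and relative distance $1/4$. Alice takes the formula for a circuit of size $O(m\log m)$ that accepts exactly the codewords of $S$. Bob does the same for $T$, with the same $v$ and separate auxiliary variables. By repeating whole formulas, both have between $M/2$ and $M$ clauses, for a public $M=m\,\mathrm{polylog}\,m$.

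Let $V$ be the least total number of violated clauses. If the sets intersect, then $V=0$. Otherwise every $v$ is $1/8$-far from one of the two sets of codewords, and $V\ge\eta M/2$.

Represent variables by groups and literals by labels, and add a shared variable $v_0$. Replace each clause $y_1\vee y_2\vee y_3$ by two triangles of "$\ne$" constraints, on $(v_0,y_1,w)$ and $(\bar w,y_2,y_3)$, where $w$ is new. Complementing all variables preserves these constraints, so we may assume $v_0=0$. The best $w$ then violates two constraints if the clause is true, and four otherwise.

For each of Alice's constraints $y\ne y'$, take a new variable $z$ and create two positions with $(F_x,G_x)=(y,z)$ and $(\bar y',z)$. For Bob's constraints, exchange the roles of $F$ and $G$. With $M'$ clauses in total, we get $N=12M'$ and $\mathrm{val}=2M'+2V$.

The clients exchange their numbers of clauses and the occurrence counts of the $O(\log m)$ shared variables. Each also sorts its private variables by occurrence count, and reports how many counts lie in each interval $(2^{j-1},2^j]$. This takes $O(\log^2m)$ bits. Afterwards Alice knows $F$, Bob knows $G$, and both know valid bounds $\ell_i$ with $\sum_i\ell_i=O(M)$.

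Lemma B.1 with $E=\emptyset$ now gives a gap of $\Omega((B-1)/B^2)$ in $\Delta_B$, using $O(M)$ classes. Choose $m=C/\mathrm{polylog}\,C$. ∎

## C Proof of Theorem 4.1

Let $\varepsilon=2^{-J}$. It is enough to obtain error $O(\varepsilon)$.

**Rounding.** Restrict $b$ to the set $\mathcal N$ on which every $\ln b_y$ is a multiple of $\varepsilon$. By (F2), this changes $\Delta_B$ by at most $2\varepsilon$, and $|\mathcal N|\le(1+\varepsilon^{-1}\ln B)^C$.

Let $j_P(x)=\lceil\log_2P(x)\rceil$, and define $j_Q$ likewise. Call $x$ *balanced* if both masses are positive and $|j_P(x)-j_Q(x)|\le J$. By (F1), the other rows cost at most $2\varepsilon$ in total, and we discard them. For balanced $x$, let $\sigma_x=2^{\max(j_P(x),j_Q(x))}$. Then $\sum_x\sigma_x\le4$.

Let $\lambda(r)$ and $\mu(r)$ be $\min(1,1/r)$ and $\min(1,r)$, rounded down to multiples of $\varepsilon$. Using them in $c$ gives row costs $\widetilde{\mathrm{cost}}_x(b)$, and changes the total by at most $2\varepsilon$.

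**Sampling one row.** A *$k$-sample* of row $x$ at scale $\sigma$ is a Poisson process of points $(y,u)\in[C]\times\mathbb R_+$ with intensity $k/\sigma$. Let $kR_k(b)$ be the minimum over $a$ of the number of points that satisfy exactly one of

$$u\le\lambda(ab_y)P(x,y),\qquad u\le\mu(ab_y)Q(x,y).\tag{3}$$

Take $\sigma=\sigma_x$. The region where only the first inequality holds shrinks as $a$ grows, and the region where only the second holds expands. Each has expected count at most $k$. Along either chain of regions, the counts are distributed as values of a unit Poisson process $\mathsf N(t)$ at times $t\le k$. For $k\ge1$, Doob's inequality gives

$$\mathbb E\exp\Big(\sup_{t\le k}|\mathsf N(t)-t|/\sqrt k\Big)\le4\,\mathbb E\,e^{|\mathsf N(k)-k|/\sqrt k}\le8e.$$

By Cauchy–Schwarz,

$$\mathbb E\exp\Big(\tfrac{\sqrt k}2\,\big|R_k(b)-\widetilde{\mathrm{cost}}_x(b)/\sigma_x\big|\Big)\le8e.\tag{4}$$

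Give each point a fair bit. The points with bit $1$ form a $k/2$-sample, on which we evaluate $R_{k/2}$. For $k=2,4,\dots,\varepsilon^{-2}$, put $Y_k=R_k-R_{k/2}$, and put $Y_1=R_1$. By (4) and Hölder's inequality, $\mathbb E\,e^{\sqrt k|Y_k|/5}=O(1)$.

**The estimator.** Let $m$ be a parameter. For each such $k$, each row $x$ and each scale $\sigma\in2^{\mathbb Z}$, the public randomness contains a Poisson$(m\sigma/k)$ number of independent $k$-samples. Let $S_k(b)$ be $k/m$ times the sum of $Y_k(b)$ over the samples of balanced rows $x$ at scale $\sigma_x$. The expectations telescope, so (4) gives

$$\sum_k\mathbb E\,S_k(b)=\sum_x\sigma_x\,\mathbb E\,R_{\varepsilon^{-2}}(b)=\sum_x\widetilde{\mathrm{cost}}_x(b)+O(\varepsilon).$$

For $|t|\le\sqrt k/10$, the compound Poisson formula gives

$$\ln\mathbb E\,e^{t(m/k)(S_k-\mathbb ES_k)}=\sum_x\frac{m\sigma_x}k\,\mathbb E\big(e^{tY_k}-1-tY_k\big)=O(mt^2/k^2).$$

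Let $\zeta=\varepsilon/(2J+1)$, and take $|t|$ to be a small constant times $k\zeta$. This is allowed because $\sqrt k\,\zeta\le1$. We get $\Pr[|S_k-\mathbb ES_k|>\zeta]\le2e^{-\Omega(m\zeta^2)}$.

Choose $m=O(\zeta^{-2}\log(2J|\mathcal N|))$. A union bound shows that $\min_{b\in\mathcal N}\sum_kS_k(b)=\Delta_B+O(\varepsilon)$ with probability at least $0.9$.

**The summaries.** Alice examines the samples of each row $x$ with $P(x)>0$ at the scales $2^{j_P(x)+i}$, for $0\le i\le J$. For every point with $u\le P(x,y)$, she sends:

- $k$, $i$, the label $y$ and the fair bit;
- the integer $\lceil u/(\varepsilon P(x,y))\rceil$;
- public random tags of the sample and of the point.

Bob does the same with $Q$. Each reports $T=(2J+1)(J+1)m$ points in expectation, and aborts above $100T$. Tags of $O(\log T)$ bits are distinct with probability at least $0.99$.

If one client has no point under its distribution in a sample, then $Y_k=0$, by taking $a$ very small or very large. A sample reported by both clients belongs to a balanced row. Its scale is $\sigma_x$ exactly when one of the two offsets $i$ is zero. For these samples, the reported integers decide (3) for all $a$ and $b$. So the server can compute every $S_k(b)$. The length is $O(T\log(TC/\varepsilon))$, which gives the stated bound.

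**The other distances.** For $B=1$, the set $\mathcal N$ has one element and the labels need not be sent. The length is then $O(\varepsilon^{-2}J^6)$, whatever the sizes of the two alphabets. Exchanging $x$ and $y$ handles $\Delta^{\rm lab}$.

For $\|P-Q\|_1$, take one Poisson process of intensity $m=O(\varepsilon^{-2})$ on $\mathcal X\times[C]\times\mathbb R_+$. Each client sends the tags of the points under its distribution. The number reported by exactly one client is Poisson with mean $m\|P-Q\|_1$, and Chebyshev's inequality applies. ∎

## D Proof of Theorem 4.4

We replace $\Delta_B$ by a ridge regression problem whose value can be read from short random walks.

Let $w_x=\min(P(x),Q(x))$. In a cell with $w_x>0$, write $p=P(y\mid x)$ and $q=Q(y\mid x)$. Let $m=w_x\min(p,q)$, and let $g$ be $\ln(p/q)$ clipped to $[-\ln B,\ln B]$. Set $m=0$ in rows with $w_x=0$, and $g=0$ wherever $m=0$. Define

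$$H=\sum_{x,y}w_x\big[(p-Bq)_++(q-Bp)_+\big],$$

$$R=\min_{\alpha,\beta}\Big\{\sum_{x,y}m\,(g-\alpha_x-\beta_y)^2+2\delta\,\mathbb E_P(\alpha_x^2+\beta_y^2)\Big\}.$$

**Lemma D.1.** If $\Delta_B\le\delta$, then $H+B\sqrt R\le\varepsilon^2/16$. If $\Delta_\infty\ge\varepsilon$, then $H+B\sqrt R\ge\varepsilon^2/8$.

*Proof.* Let $b$ attain $\Delta_B$. Put $\beta_y=\ln b_y$, $\alpha_x=-\ln\sum_yb_yq$, $t=\alpha_x+\beta_y$ and $\pi=e^tq$. In each row $\pi$ is a probability vector, and $|\alpha_x|,|\beta_y|,|t|\le\ln B$.

Probability vectors satisfy $\|up-v\pi\|_1\ge\frac12\max(u,v)\|p-\pi\|_1$ for all $u,v\ge0$. So for every $a$, the cost of row $x$ is at least

$$\frac{\|P(x)\,p-ae^{-\alpha_x}Q(x)\,\pi\|_1}{B\max(1,a)}\ge\frac{w_x\|p-\pi\|_1}{2B}.$$

Hence $\sum w_x|p-\pi|\le2B\delta$. Since $q/B\le\pi\le Bq$, this gives $H\le2B^2\delta$.

Where $m>0$, we have $|g-t|\le2\ln B$, $|g-t|\le|p-\pi|/\min(p,\pi)$ and $\min(p,q)\le B\min(p,\pi)$. Therefore

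$$R\le4B^2\delta\ln B+4\delta\ln^2B\le8B^3\delta.$$

The choice of $\delta$ gives the first claim.

For the second claim, let $\alpha,\beta$ attain $R$, and let $\eta=\varepsilon/4$. By (F1), the rows with $w_x\le\eta\max(P(x),Q(x))$ cost at most $2\eta$ in total. In the other rows, use the ratio $r=e^{\alpha_x+\beta_y}P(x)/Q(x)$.

Put $p'=\min(p,Bq)$ and $q'=\min(q,Bp)$. Then $p'=e^gq'$ and $\max(p',q')\le B\min(p,q)$. By (F2), the cell costs at most

$$\frac{w_x}\eta\Big[(p-p')+(q-q')+B\min(p,q)\,|g-\alpha_x-\beta_y|\Big].$$

Sum over cells, and apply Cauchy–Schwarz with $\sum m\le1$. This gives $\Delta_\infty\le2\eta+(H+B\sqrt R)/\eta$, which proves the claim. ∎

**Lemma D.2.** Both $H$ and $R$ can be estimated to any additive accuracy, with probability $0.9$, by a one-way message whose length depends only on that accuracy, $B$ and $\delta$.

*Proof.* On the support of $P$, let $\xi=Q(x)/P(x)$ and $\zeta=q/p$, with $\zeta=0$ when $Q(x)=0$. Let $\theta=m/P=\min(1,\xi)\min(1,\zeta)$. Note that $\theta\le Q/P$.

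*Reduction to walks.* Start from a cell $Z_0\sim P$. At each step, keep a uniformly chosen coordinate and redraw the other from its conditional law under $P$. The transition operator $\mathcal T$ is the average of two orthogonal projections in $L^2(P)$. Hence $\mathcal S=\sqrt\theta\,\mathcal T\sqrt\theta$ satisfies $0\preceq\mathcal S\preceq I$.

The operator $\mathcal A(\alpha,\beta)=\sqrt\theta\,(\alpha_x+\beta_y)$ satisfies $\mathcal A\mathcal A^*=2\mathcal S$. With $f=\sqrt\theta\,g$, the ridge regression formula gives

$$R=\langle f,\delta(\delta+\mathcal S)^{-1}f\rangle,\qquad \langle f,\mathcal S^kf\rangle=\mathbb E\Big[g(Z_0)\,g(Z_k)\prod_{i=0}^k\theta(Z_i)\Big].$$

Approximate $\delta/(\delta+z)$ uniformly on $[0,1]$ by a polynomial. Since $\|f\|\le\ln B$, it suffices to estimate boundedly many of these moments. Also,

$$H=2-\sum_x|P(x)-Q(x)|-\mathbb E_P\big[\min(1,\xi)\big(\min(1,B\zeta)+\min(\zeta,B)\big)\big].$$

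Theorem 4.1 handles the sum over $x$. Every remaining integrand is Lipschitz in the values $\ln\xi(Z_i)$ and $\ln\zeta(Z_i)$, and has magnitude $O_B(\prod_i\theta(Z_i))$.

*Sending a walk.* Choose the kept coordinates publicly. Let $\mu$ and $\nu$ be the laws of the path under $P$ and $Q$, and fix a small $\eta>0$. From a public unit Poisson process of pairs $(z,u)$, where $z$ is a path and $u>0$, Alice selects the point that minimizes $u/\mu(z)$. Then $z\sim\mu$, and $u\le\mu(z)/\eta$ except with probability at most $\eta$.

She sends a random tag of this point. For each cell of the path, she also sends hashes of $\lfloor\eta^{-1}\ln P(x)\rfloor$ and $\lfloor\eta^{-1}\ln P(y\mid x)\rfloor$.

Bob searches for the tag among the points with $u\le\eta^{-k-2}\nu(z)$, whose expected number is $\eta^{-k-2}$. He then searches for the hashed integers among the $O(\eta^{-1}\ln(1/\eta))$ values compatible with $\xi,\zeta\in[\eta,1/\eta]$. If all searches succeed, he evaluates the integrand at the recovered values. Otherwise he outputs $0$. With tags and hashes of $O_k(\log(1/\eta))$ bits, a false match has probability $O(\eta)$.

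By Markov's inequality, outside an event of probability $O_k(\eta)$, every $\xi(Z_i)$, every $\zeta(Z_i)$, and the marginal ratio $Q/P$ at every kept coordinate is at most $1/\eta$. Now $\nu(z)/\mu(z)$ is $\prod_iQ(Z_i)/P(Z_i)$ divided by these $k$ marginal ratios. So, outside the exceptional events, there are two cases.

- If $\prod_i\theta(Z_i)\ge\eta$, then $\nu(z)\ge\eta^{k+1}\mu(z)$ and all searches succeed.
- Otherwise the integrand is $O_B(\eta)$, so the output $0$ is also accurate.

Bob's output is bounded and has bias $O_{k,B}(\eta)$. Averaging independent repetitions proves the lemma. ∎

By Lemma D.2, Bob can estimate $H+B\sqrt R$ within $\varepsilon^2/40$. Lemma D.1 then gives Theorem 4.4. ∎
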